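# Anchors and Miners: The Minimax Cost of Federated Learning with Large and Small Batches

Claude

*Autonomous unpublished manuscript*

## Abstract

Anchor sampling gives federated clients two roles. An anchor evaluates a large batch once, and a miner evaluates a small batch at several points. What each role is worth has remained unknown. We determine the minimax number of rounds, up to absolute constants, for non-convex objectives with online data, arbitrary heterogeneity, and $A$ of $M$ clients per round. With $b$ anchor samples and $s$ miner samples per participation, reaching $\|\nabla F\|^2\le\epsilon$ takes

$$\Theta\left(\frac{\Delta}{\epsilon}\left[L+\frac{L\sqrt M}{A}+\min\left\{\frac{L\sigma^2}{Ab\epsilon},\ \frac{L_\sigma\sigma}{A\sqrt{bs\epsilon}}\right\}\right]\right)$$

rounds, plus a start-up cost that we also determine. When miners help, the two batch sizes act through their geometric mean. The case $s=0$ answers a question of Arjevani et al.: with one query per sample, SGD is optimal even under mean-squared smoothness. The lower bound covers all randomized algorithms, including those with adaptive local steps. It rests on a general transfer theorem: after any $C^\infty$ instance is randomly embedded and slightly perturbed, every randomized algorithm with bounded queries stays close to a linear-span trajectory.

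## 1 Introduction

In federated learning (McMahan et al., 2017), a server trains a model on data held by $M$ clients, of which only $A$ take part in each round. Gradient estimates then suffer both from sample noise and from the absence of most clients.

Wu et al. (2023) address both problems in FedAMD. Anchors compute large-batch gradients, and miners correct them recursively with small batches. The method needs $O(M/(A\epsilon))$ rounds. Their work raises two questions. How much do large batches help under partial participation? Is combining the two roles provably better than using either alone?

Existing lower bounds cannot answer these questions, because they treat all samples alike. An anchor queries each sample once, whereas a miner queries it again and so cancels most of its noise. Even on a single machine, Arjevani et al. (2023) left open whether the second query is necessary for variance reduction.

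**Table 1.** Rounds needed to reach $\|\nabla F\|^2\le\epsilon$. We treat $L$, $L_\sigma$ and $\Delta$ as constants and omit start-up terms.

| Result | Budgets | Bound | Rounds |
|---|---|---|---|
| SCAFFOLD (Karimireddy et al., 2020) | $s=0$ | upper | $\frac{\sigma^2}{Ab\epsilon^2}+(\frac MA)^{2/3}\frac1\epsilon$ |
| FedAMD (Wu et al., 2023) | $b=\frac{\sigma^2}{M\epsilon}$ | upper | $\frac{M}{A\epsilon}$ |
| DASHA-PP (Tyurin and Richtárik, 2023) | exact gradients | upper | $(1+\frac{\sqrt M}A)\frac1\epsilon$ |
| Arjevani et al. (2023) | $s=b$, one machine | lower | $\frac{\sigma}{s\epsilon^{3/2}}$ |
| Peng et al. (2026) | one exact gradient per contact | lower | $\frac{\sqrt M}{A\epsilon}$ |
| **Theorems 4.4 and 4.5** | all $0\le s\le b$ | **both** | $(1+\frac{\sqrt M}A)\frac1\epsilon+\min\{\frac{\sigma^2}{Ab\epsilon^2},\frac{\sigma}{A\sqrt{bs}\,\epsilon^{3/2}}\}$ |

**Contributions.**

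- **Algorithmically**, we give FedDAM, which schedules anchors and miners on dyadic time scales. It never requires a round with full participation.
- **Theoretically**, we prove that FedDAM is minimax optimal in all parameters, with no logarithmic gap. At FedAMD's batch size, anchors alone have rate exactly $M/(A\epsilon)$, and miners improve it to $(1+\sqrt M/A)/\epsilon$.
- **Technically**, we prove a black-box transfer from linear-span lower bounds to randomized algorithms. The hard instance only has to be $C^\infty$.

## 2 Related Work

**Variance Reduction in FL.** Recursive estimators such as SPIDER (Fang et al., 2018) were combined with local steps by Murata and Suzuki (2021) and Patel et al. (2022). Tyurin and Richtárik (2023) obtain the factor $\sqrt M/A$ without full synchronization, and Jiang et al. (2025) study the cost of client selection. On one machine, tuning SPIDER's period already gives a geometric-mean upper bound. Our estimator uses the nested differences of Zhou et al. (2018) in the binary-tree form of Asi et al. (2021).

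**Lower Bounds for Stationary Points.** Arjevani et al. (2023) prove tight bounds under bounded variance, and under mean-squared smoothness with repeated queries. Their bounded-variance instance is not mean-squared smooth, so it does not settle the one-query case. Drori and Shamir (2020) prove lower bounds for SGD-type methods. Peng et al. (2026) prove the $\sqrt M$ bound for individually smooth finite sums. We borrow their device of a weak signal behind a radial map and a gate. Our stage selector adapts a smooth indicator of Arjevani et al. The new feature is that all stages share one register, so additive noise obstructs every stage at full strength.

**Span Methods vs. Randomized Methods.** Resisting oracles extend span bounds to deterministic algorithms (Nemirovski and Yudin, 1983). Random rotations extend them to randomized algorithms if the instance ignores small coordinates (Woodworth and Srebro, 2016; Carmon et al., 2020). Carmon et al. (2021, Section 6.2) explain why this fails for their first-order instances. For matrix-vector queries, Simchowitz et al. (2018) use a truncated likelihood-ratio recursion, and Chewi et al. (2023) give a reduction to block Krylov methods. Our transfer theorem combines a resisting rotation with a recursion of that kind. Multivariate interpolation lets it handle nonlinear instances.

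## 3 FedDAM

**Problem Formulation.** We minimize $F=\frac1M\sum_{i=1}^MF_i$ on $\mathbb R^d$, where $F_i(x)=\mathbb E_{\zeta\sim\mathcal D_i}f_i(x,\zeta)$. Training starts at $0$, and $F(0)-\inf F\le\Delta$. A *call* to a sample returns its loss and gradient at a chosen point.

In each round, an independent uniformly random set of $A$ clients participates. Each participant receives a message, computes, and replies. It may use

- $b$ fresh samples for one call each (the *anchor budget*), and
- $s$ fresh samples for any number of calls during that round (the *miner budget*).

Messages are unrestricted, and calls may be adaptive and randomized. The total number of calls may be any finite number that does not depend on $d$. FedAMD's miners, with $K$ steps of batch size $b'$, have $s=Kb'$.

**Algorithm Description.** FedDAM (dyadic anchors and miners) takes normalized steps of length $\eta$. At step $t$ it measures the change in the gradient over the last $m$ steps, where $m$ is the largest power of two dividing $t$.

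> **Algorithm 1 (FedDAM).** Input: $\eta$, $N$, $R_0$, and $R_m$ for $m=1,2,4,\dots$
>
> 1. For $R_0$ rounds, participants report $b$-sample gradients at $x_0=0$. If some client never appears, output $0$. Otherwise average each client's reports, and let $g_0$ be the mean of these $M$ averages.
> 2. For $t=1,\dots,N$:
>    - Set $x_t=x_{t-1}-\eta g_{t-1}/\|g_{t-1}\|$, with $0/0=0$.
>    - Let $m$ be the largest power of two dividing $t$.
>    - For $R_m$ rounds, send $(x_t,x_{t-m})$ and collect reports.
>    - Compute $g_t$ by (2).
> 3. Output a uniformly random point among $x_0,\dots,x_{N-1}$.

**Anchor group.** An anchor estimates $\nabla F_i(x_t)-\nabla F_i(x_{t-m})$ using $\lfloor b/2\rfloor$ separate samples at each point.

**Miner group.** A miner estimates the same difference using the same $s$ samples at both points. Participants take the role that attains the smaller variance bound,

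$$V_m=\min\{L_\sigma^2m^2\eta^2/s,\ 6\sigma^2/b\},\tag{1}$$

where $\sigma$ and $L_\sigma$ are defined in Section 4. Thus miners cover short lags and anchors cover long ones. Throughout, a fraction with $s=0$ in its denominator is $+\infty$.

**Server.** Let $\bar d_i$ be client $i$'s average report over the $R_m$ rounds, and let $\pi_m=1-(1-A/M)^{R_m}$. The server sets

$$g_t=g_{t-m}+\frac1{M\pi_m}\sum_{i\text{ appeared}}\bar d_i.\tag{2}$$

## 4 Theoretical Analysis

We use the three assumptions of Wu et al. (2023), stated per sample. They hold for all $i,x,x'$.

**Assumption 4.1 (L-smooth).** $\|\nabla F_i(x)-\nabla F_i(x')\|\le L\|x-x'\|$.

**Assumption 4.2 (Bounded Noise).** $\mathbb E\|\nabla f_i(x,\zeta)-\nabla F_i(x)\|^2\le\sigma^2$.

**Assumption 4.3 (Average L-smooth).**
$$\mathbb E\|\nabla f_i(x,\zeta)-\nabla f_i(x',\zeta)-\nabla F_i(x)+\nabla F_i(x')\|^2\le L_\sigma^2\|x-x'\|^2.$$

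We take $L,L_\sigma,\Delta>0$. Unless stated otherwise, $c$ and $C$ are positive absolute constants that may change between occurrences.

### 4.1 Minimax Round Complexity

Let $T^*$ be the least number of rounds in which some algorithm outputs $\hat x$ with $\|\nabla F(\hat x)\|^2\le\epsilon$ with probability at least $3/4$, on every admissible instance in every dimension.

Let $H$ be the least number of rounds in which all clients appear with probability at least $1/2$. Then $M/A\le H\le\lceil(M/A)\ln(2M)\rceil$. Define

$$\mathcal T=H+\frac{\sigma^2}{Ab\epsilon}+\frac{\Delta}{\epsilon}\left[L+\frac{L\sqrt M}{A}+\min\left\{\frac{L\sigma^2}{Ab\epsilon},\frac{L_\sigma\sigma}{A\sqrt{bs\epsilon}}\right\}\right].$$

In the next three statements, $M\ge2$, $b\ge2$, $0\le s\le b$ and $\epsilon\le cL\Delta$. The proofs are in Appendices B and D.

**Theorem 4.4 (Upper Bound).** Under Assumptions 4.1–4.3, FedDAM with the parameters of Appendix B succeeds with probability at least $3/4$ within $C\mathcal T$ rounds.

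**Theorem 4.5 (Lower Bound).** $T^*\ge c\mathcal T$. This holds even if Assumptions 4.2 and 4.3 are required for every sample rather than in expectation.

Substituting FedAMD's batch size gives the following.

**Corollary 4.6.** Let $b=\Theta(\sigma^2/(M\epsilon))$.

- If $s=0$, then $T^*=\Theta\big(H+\frac MA\frac{L\Delta}\epsilon\big)$.
- If $s\ge L_\sigma^2/L^2$, then $T^*=\Theta\big(H+(1+\frac{\sqrt M}A)\frac{L\Delta}\epsilon\big)$.

**Comparison with FedAMD.** The constant-probability analysis of FedAMD takes $Kb'\ge2L_\sigma^2/L^2$, so the second case applies to its budgets. Its guarantee, however, equals the optimum for anchors alone. The same budgets allow a further gain of $\min\{\sqrt M,M/A\}$ in the leading term, and no more.

**Effectiveness of Using Large Batches.** The noise term decreases as $1/\sqrt b$ until $b$ reaches $sL^2\sigma^2/(L_\sigma^2\epsilon)$. Beyond that size, miners give no advantage and the term decreases as $1/b$.

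Both roles are needed for the second rate in Corollary 4.6. Removing the miners gives the first rate. Removing the large batch, so that $b=s$ stays fixed, makes the dependence on accuracy $\epsilon^{-3/2}$.

**Discussion on Local Updates.** The lower bound allows adaptive local steps, and FedDAM uses none. Under these assumptions, the benefit of a miner comes entirely from evaluating a sample twice.

**Corollary 4.7 (One Query per Sample).** Let $M=A=b=1$, $s=0$ and $\epsilon\le c\min\{L\Delta,\sigma^2\}$. For every $L_\sigma>0$, however small,
$$T^*\ge cL\Delta\sigma^2/\epsilon^2.$$
This holds even if each call also returns the exact value of $F$.

SGD attains this order (Ghadimi and Lan, 2013). In terms of the gradient norm $\varepsilon=\sqrt\epsilon$, the one-query complexity is therefore $\varepsilon^{-4}$, against $\varepsilon^{-3}$ with two queries. This answers the question of Arjevani et al. (2023).

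### 4.2 From Span Methods to All Algorithms

Following the graph model of Woodworth et al. (2018), a *query scheme* makes calls $t=1,\dots,Q$ to $n$ components. Each call has a fixed set of ancestors $\mathrm{An}(t)\subseteq[t-1]$, and ancestry is transitive.

Call $t$ chooses a component $a_t$, a point $x_t$, and whether to request the gradient along with the value. These choices are measurable functions of a random seed and the replies to its ancestors. Earlier calls to the same component must be ancestors.

Given these choices of components and requests, a *span trajectory* of $f_1,\dots,f_n$ is a sequence satisfying

$$\xi_t\in\operatorname{span}\{g_q:q\in\mathrm{An}(t)\},$$

where $g_q=\nabla f_{a_q}(\xi_q)$ for a gradient call and $g_q=0$ otherwise.

**Theorem 4.8 (Transfer).** Fix $f_1,\dots,f_n\in C^\infty(\mathbb R^D)$, an integer $Q$, and $\varrho,\kappa>0$. For all large $d$, there are a random matrix $U\in\mathbb R^{d\times D}$ and random polynomials $N_a$ with the following property. Run any query scheme with $\|x_t\|\le\varrho$ on the functions $f_a(U^\top x)+N_a(x)$. With probability at least $1-\kappa$:

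(a) $\|U^\top U-I\|\le\kappa$, and each $N_a$ and its first three derivatives have norm at most $\kappa$ on the ball of radius $\varrho$.

(b) Some span trajectory for the realized components and requests satisfies $\|U^\top x_t-\xi_t\|\le\kappa$ for all $t$.

For stationarity, the bound on the query points can be removed. Below, $\|\cdot\|_\infty$ is the supremum of the operator norm. If $h$ is a linear combination of the $f_a$, then $\hat h$ is the same combination of the $\hat f_a$.

**Corollary 4.9.** Suppose also that the $f_a$ have bounded Hessians and $f_a(0)=0$. Let $F$ be a non-affine convex combination of them with $\inf_\xi\langle\nabla F(\xi),\xi\rangle>-\infty$. Fix $Q$ and $\gamma,\kappa>0$. For all large $d$, there are random functions $\hat f_a$ on $\mathbb R^d$ such that, for every query scheme, with probability at least $1-\kappa$:

(a) $\hat F(0)-\inf\hat F\le F(0)-\inf F+\kappa$.

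(b) $\|\nabla^k\hat h\|_\infty\le C\|\nabla^kh\|_\infty+\kappa$ holds for $h=F$ with $k=2,3$, and for every difference $h$ of two convex combinations with $k=1,2$.

(c) Some span trajectory for the realized components and requests satisfies
$$\|\nabla\hat F(x_Q)\|\ge\tfrac12\min\{\gamma,\|\nabla F(\xi_Q)\|\}-\kappa.$$

**Remark.** Both results are proved in Appendix C, and they apply outside federated learning. For example, Carmon et al. (2021) prove an $\Omega(\varepsilon^{-12/7})$ bound for deterministic first-order methods on functions with Lipschitz gradient and Hessian. Their instance is a $C^\infty$ zero-chain. It consists of a nonnegative convex quadratic and separable terms whose derivatives are positive multiples of $x^2(x-1)/(1+x^2/r^2)$. Its inner product $\langle\nabla F(\xi),\xi\rangle$ is bounded below, so Corollary 4.9 extends their bound to all randomized first-order methods.

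## 5 Conclusions

We determined the round complexity of federated learning with anchors and miners. Combining the two roles can be polynomially better than using either, and the batch sizes then enter through their geometric mean.

The lower bound concerns dimension-free guarantees, and the transfer uses a very large dimension. We do not treat data reused across rounds, similar clients, or the PL condition.

## References

- Arjevani, Carmon, Duchi, Foster, Srebro, Woodworth (2023). Lower bounds for non-convex stochastic optimization. *Math. Program.*
- Asi, Feldman, Koren, Talwar (2021). Private stochastic convex optimization: optimal rates in $\ell_1$ geometry. *ICML.*
- Carmon, Duchi, Hinder, Sidford (2020; 2021). Lower bounds for finding stationary points I; II. *Math. Program.*
- Chewi, de Dios Pont, Li, Lu, Narayanan (2023). Query lower bounds for log-concave sampling. *FOCS.*
- Drori, Shamir (2020). The complexity of finding stationary points with stochastic gradient descent. *ICML.*
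- Fang, Li, Lin, Zhang (2018). SPIDER: near-optimal non-convex optimization via stochastic path-integrated differential estimator. *NeurIPS.*
- Ghadimi, Lan (2013). Stochastic first- and zeroth-order methods for nonconvex stochastic programming. *SIAM J. Optim.*
- Jiang, Rodomanov, Stich (2025). Non-convex federated optimization under cost-aware client selection. arXiv:2512.05327.
- Karimireddy, Kale, Mohri, Reddi, Stich, Suresh (2020). SCAFFOLD: stochastic controlled averaging for federated learning. *ICML.*
- Kergin (1980). A natural interpolation of $C^K$ functions. *J. Approx. Theory.*
- McMahan, Moore, Ramage, Hampson, Agüera y Arcas (2017). Communication-efficient learning of deep networks from decentralized data. *AISTATS.*
- Micchelli (1980). A constructive approach to Kergin interpolation in $\mathbb R^k$. *Rocky Mountain J. Math.*
- Murata, Suzuki (2021). Bias-variance reduced local SGD for less heterogeneous federated learning. *ICML.*
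- Nemirovski, Yudin (1983). *Problem Complexity and Method Efficiency in Optimization.* Wiley.
- Patel, Wang, Woodworth, Bullins, Srebro (2022). Towards optimal communication complexity in distributed non-convex optimization. *NeurIPS.*
- Peng, Tang, Jia (2026). Dense weak hiding: closing complexity gaps in nonconvex and PL finite-sum optimization under individual smoothness. arXiv:2609.00045.
- Simchowitz, El Alaoui, Recht (2018). Tight query complexity lower bounds for PCA via finite sample deformed Wigner law. *STOC.*
- Tyurin, Richtárik (2023). A computation and communication efficient method for distributed nonconvex problems in the partial participation setting. *NeurIPS.*
- Woodworth, Srebro (2016). Tight complexity bounds for optimizing composite objectives. *NeurIPS.*
- Woodworth, Wang, Smith, McMahan, Srebro (2018). Graph oracle models, lower bounds, and gaps for parallel stochastic optimization. *NeurIPS.*
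- Wu, Guo, Qu, He, Liu, Gao (2023). Anchor sampling for federated learning with partial client participation. *ICML*; arXiv:2206.05891.
- Zhou, Xu, Gu (2018). Stochastic nested variance reduction for nonconvex optimization. *NeurIPS.*

## Appendix A: Useful Lemmas

**Lemma A.1.** Let $M\ge2$ and $\|d_i\|\le B$ for all $i$. For $R$ rounds, let each participant $i$ report an independent unbiased estimate of $d_i$ with variance at most $V$. Put $u=AR/M$ and $\pi=1-(1-A/M)^R$. Then $\frac1{M\pi}\sum_{i\text{ appeared}}\bar d_i$ has mean $\frac1M\sum_id_i$ and variance at most

$$\frac{2B^2}{M(e^u-1)}+\frac{6V}{AR}.$$

*Proof.* Let $n_i\sim\mathrm{Bin}(R,A/M)$ count the appearances of client $i$. Each indicator $\mathbf 1_{n_i\ge1}$ has mean $\pi$, which gives unbiasedness.

The indicators are exchangeable and have nonpositive correlations. Their covariance matrix is therefore at most $\frac M{M-1}\pi(1-\pi)I$. So participation contributes variance at most $2B^2(1-\pi)/(M\pi)$, and $1-\pi\le e^{-u}$.

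The reports contribute at most $\frac V{M\pi^2}\mathbb E[\mathbf 1_{n_1\ge1}/n_1]$. Moreover,

$$\mathbb E[\mathbf 1_{n_1\ge1}/n_1]\le\min\{\pi,\ 2\,\mathbb E(n_1+1)^{-1}\}\le\min\{\pi,2/u\}.\tag{3}$$

The claim follows from $\pi\ge0.63\min\{u,1\}$. ∎

**Lemma A.2.** Let $E$ be smooth on a Euclidean space of dimension at most $2D$. Suppose its derivatives of orders $0,\dots,2Q-1$ have norm at most $\delta$ on the ball of radius $\varrho$. For any $Q$ points in that ball, some polynomial of degree less than $2Q$ has the same values and gradients as $E$ at those points. Its coefficient tensors have Euclidean norm at most $C(D,Q,\varrho)\,\delta$.

*Proof.* List each point twice, as $y_0,\dots,y_{2Q-1}$. Kergin's interpolant (Kergin, 1980; Micchelli, 1980) is

$$p(x)=\sum_{k<2Q}\int_{\Sigma_k}\nabla^kE\Big(\sum_{j\le k}\lambda_jy_j\Big)[x-y_0,\dots,x-y_{k-1}]\,d\lambda,$$

where $\Sigma_k$ is the standard simplex, of volume $1/k!$. At a node listed $r$ times, it matches all derivatives of order less than $r$. Expanding the products bounds the coefficients. ∎

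The constant does not depend on the distances between the points. This is what handles algorithms that take very fine differences.

## Appendix B: Proof of the Upper Bound

*Proof of Theorem 4.4.* All sums over $m$ run over powers of two. Set

$$\alpha=\frac{\sqrt\epsilon}{32},\qquad\eta=\frac\alpha L,\qquad N=\Big\lceil\frac{L\Delta}{\alpha^2}\Big\rceil,\qquad R_0=4H+\Big\lceil\frac{5\sigma^2}{Ab\alpha^2}\Big\rceil.$$

Put $S=\sum_m\sqrt{V_m/m}$ and $z_m=m/\sqrt M$. For a large absolute constant $C_1\ge1$, set

$$R_m=\Big\lceil\frac{C_1}A\Big(\frac{S\sqrt{mV_m}}{\alpha^2}+M\min\{z_m^{3/2},z_m^{1/2}\}\Big)\Big\rceil.$$

Summing geometric series on each side of the crossing point gives

$$S^2\le C\min\Big\{\frac{\sigma^2}b,\frac{L_\sigma\eta\sigma}{\sqrt{bs}}\Big\},\qquad\sum_m\min\{z_m^{1/2},z_m^{-1/2}\}\le C.\tag{4}$$

**Estimation error.** All clients appear in Step 1 with probability at least $15/16$. Condition on this event. By (3),
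$$\mathbb E\|g_0-\nabla F(0)\|^2\le\frac{16}{15}\cdot\frac{2\sigma^2}{AbR_0}\le\frac{\alpha^2}2.$$

Unrolling (2) along the binary expansion of $t$ writes $g_t-\nabla F(x_t)$ as the initial error plus at most one measurement error for each lag. Each measurement error has mean zero given the past, so the variances add.

Since $\|x_t-x_{t-m}\|\le m\eta$, Lemma A.1 applies with $B=m\alpha$ and $V=V_m$. Use $e^u-1\ge u$ when $z_m\le1$, and $e^u-1\ge u^5/120$ otherwise. The measurement variances then sum to at most

$$\frac{\alpha^2}{C_1}\Big(240\sum_m\min\{z_m^{1/2},z_m^{-1/2}\}+6\Big)\le\frac{\alpha^2}2.$$

Hence $\mathbb E\|g_t-\nabla F(x_t)\|\le\alpha$ for all $t$.

**Descent.** Smoothness gives

$$F(x_{t+1})\le F(x_t)-\eta\|\nabla F(x_t)\|+2\eta\|g_t-\nabla F(x_t)\|+L\eta^2/2.$$

Summing yields $\mathbb E\|\nabla F(\hat x)\|\le3.5\alpha\le\sqrt\epsilon/8$. By Markov's inequality, the total failure probability is at most $1/16+1/8$.

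**Rounds.** Lag $m$ occurs at most $N/m$ times. The number of rounds is therefore at most

$$R_0+N\sum_m\frac{R_m}m\le R_0+CN\Big(1+\frac{\sqrt M}A+\frac{S^2}{A\alpha^2}\Big),$$

which is at most $C\mathcal T$ by (4). ∎

## Appendix C: Proofs for the Transfer

### C.1 Proof of Theorem 4.8

Fix the seed of the scheme. In this proof, constants may depend on $f_1,\dots,f_n,Q,\varrho,\kappa$, but not on $d$ or on the scheme.

**Step 1: the random instance.** Let $U$ have independent $\mathcal N(0,1/d)$ entries. Let $\mathcal G=\bigoplus_{p<2Q}(\mathbb R^d)^{\otimes p}$, and regard $G\in\mathcal G$ as the polynomial $\sum_p\langle G_p,x^{\otimes p}\rangle$. Set $N_a=\theta G^{(a)}/\sqrt d$, where the $G^{(a)}$ are independent standard Gaussians in $\mathcal G$, independent of $U$.

A union bound over nets of the sphere shows that a standard Gaussian tensor of order $p$ has operator norm at most $C_p\sqrt d$, with probability tending to one. Also $U^\top U\to I$ in probability. So for a small fixed $\theta>0$, part (a) holds with probability tending to one.

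**Step 2: the span trajectory.** The following objects are defined from $U$ and any history of replies.

- $\Pi_t$ is the orthogonal projector of $\mathbb R^D$ onto $\operatorname{span}\{g_q:q\in\mathrm{An}(t)\}$.
- $P_t$ is the orthogonal projector of $\mathbb R^d$ onto $\operatorname{span}\{x_q:q\le t,\ a_q=a_t\}$.
- $t^-$ is the previous call to component $a_t$. If there is none, take $V_{t^-}=U$.

Define

$$V_t=V_{t^-}\Pi_t+(I-P_t)U(I-\Pi_t),\qquad\xi_t=V_t^\top x_t=\Pi_tV_{t^-}^\top x_t.$$

Then $(\xi_t)$ is a span trajectory.

If $q<t$ and $a_q=a_t$, then $\Pi_t$ fixes $\xi_q$ and $g_q$, and $P_t$ fixes $x_q$. By induction,

$$V_t^\top x_q=\xi_q,\qquad V_tg_q=V_qg_q.\tag{5}$$

Put $e_t=\|P_tU(I-\Pi_t)\|_F$. Since $V_t-U=(V_{t^-}-U)\Pi_t-P_tU(I-\Pi_t)$, we have

$$\|V_t-U\|\le\sum_{q\le t}e_q.\tag{6}$$

It remains to show that all $e_t$ are small under the true law $\mathbb P$.

**Step 3: an ideal oracle.** Let $\tilde{\mathbb P}$ be the law obtained by answering call $t$ with the function $f_{a_t}(V_t^\top x)+N_{a_t}(x)$.

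Under this law, call $t$ and the objects $\Pi_t$, $P_t$, $V_t\Pi_t$, $\xi_t$, $g_t$ are determined by the polynomials and the products $(Ug_q)_{q\in\mathrm{An}(t)}$. The reply is determined by these and $Ug_t$. This follows by induction from

$$V_t\Pi_t=V_{t^-}\Pi_{t^-}+(I-P_{t^-})U(\Pi_t-\Pi_{t^-}),$$
$$V_tg_t=V_t\Pi_tg_t+(I-P_t)(Ug_t-U\Pi_tg_t),$$

where the first identity reads $V_t\Pi_t=U\Pi_t$ at the first call to a component.

So the ancestors of $t$, run on their own, access $U$ only through adaptively chosen products with vectors in the range of $\Pi_t$. Given those products and the polynomials, $U$ retains its Gaussian law on the orthogonal complement. Since $P_t$ has rank at most $Q$,

$$\tilde{\mathbb E}[d\,e_t^2]\le QD.\tag{7}$$

**Step 4: the likelihood ratio.** Fix $U$. Each observed value or gradient coordinate of a polynomial is a linear functional on $\mathcal G$. Let $\mathcal G_t$ be the span of the vectors representing the functionals observed for component $a_t$ up to call $t$.

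Let $h_t\in\mathcal G_t$ be the element of least norm such that $\theta h_t/\sqrt d$ agrees, in all those observations, with

$$E_t(x)=f_{a_t}(V_t^\top x)-f_{a_t}(U^\top x).$$

The function $E_t$ depends only on the projection of $x$ onto $\operatorname{range}U+\operatorname{range}V_t$, which has dimension at most $2D$. So $h_t$ exists by Lemma A.2.

Suppose $\|U\|\le2$ and $\|V_t-U\|\le1$. Then the derivatives of $E_t$ of order less than $2Q$ are at most $C\|V_t-U\|$ on the ball. Lemma A.2 gives

$$\|h_t\|\le C\sqrt d\,\|V_t-U\|.\tag{8}$$

By (5), $E_t$ and $E_{t^-}$ agree in all earlier observations of this component. Hence $\delta_t=h_t-h_{t^-}$ is the projection of $h_t$ onto $\mathcal G_t\ominus\mathcal G_{t^-}$. At a first call, take $\mathcal G_{t^-}=\{0\}$ and $h_{t^-}=0$. The vector $\delta_t$ is determined before reply $t$.

Given $U$ and the earlier replies, reply $t$ is an injective affine function of a vector $Z_t\in\mathcal G_t\ominus\mathcal G_{t^-}$. The affine function is the same under both laws.

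- Under $\mathbb P$, the vector $Z_t$ is the projection of $G^{(a_t)}$, so it is $\mathcal N(0,I)$.
- Under $\tilde{\mathbb P}$, it is the projection of $G^{(a_t)}+h_t$, so it is $\mathcal N(\delta_t,I)$.

The likelihood ratio $d\mathbb P/d\tilde{\mathbb P}$ of $U$ and the first $t$ replies is therefore

$$\Lambda_t=\exp\Big(-\sum_{q\le t}\langle\delta_q,Z_q-\delta_q\rangle-\frac12\sum_{q\le t}\|\delta_q\|^2\Big).$$

Successive conditioning gives

$$\tilde{\mathbb E}\Big[\Lambda_t^2\exp\Big(-\sum_{q\le t}\|\delta_q\|^2\Big)\Big]=1.\tag{9}$$

**Step 5: induction over the calls.** We choose constants $0=B_0\le B_1\le\dots\le B_Q$. Let $\mathcal E_t$ be the event that $\|U\|\le2$ and $d\,e_q^2\le B_q$ for all $q\le t$.

For $d\ge Q^2B_t$, inequalities (6) and (8) give $\sum_{q\le t}\|\delta_q\|^2\le CB_t$ on $\mathcal E_t$. The variable $e_{t+1}$ is determined by $U$ and the first $t$ replies. Cauchy–Schwarz, (9), (7) and Markov's inequality give

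$$\mathbb P(\mathcal E_t\setminus\mathcal E_{t+1})\le e^{CB_t/2}\sqrt{QD/B_{t+1}}.$$

Choose $B_{t+1}$ to make this at most $\kappa/(2Q)$. These choices do not depend on $d$.

On $\mathcal E_Q$, inequality (6) gives $\|U^\top x_t-\xi_t\|\le\varrho Q\sqrt{B_Q/d}$ for all $t$. Taking $d$ large completes the proof. ∎

### C.2 Proof of Corollary 4.9

Fix a nondecreasing $C^\infty$ function $\chi$ with $\chi=0$ on $(-\infty,0]$ and $\chi=1$ on $[1,\infty)$. Put $L_F=\|\nabla^2F\|_\infty>0$. For a large radius $\varrho$ and a large absolute constant $C_2$, define

$$\phi(x)=\chi(3-\|x\|/\varrho),\qquad\beta(x)=C_2L_F\varrho^2\int_0^{\|x\|/\varrho-1}\chi.$$

Apply Theorem 4.8 with radius $3\varrho$ and a sufficiently small tolerance, and set

$$\hat f_a(x)=\phi(x)\big[f_a(U^\top x)+N_a(x)\big]+\beta(x).$$

Outside the ball of radius $3\varrho$, replies are known in advance, so such calls can be moved to the origin. Inside it, replies are known functions of the replies in Theorem 4.8. That theorem therefore applies.

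Part (a) follows from $0\le\phi\le1$, $\beta\ge0$ and $F(0)=0$.

For (b), we have $\|\nabla^k\phi\|\le C\varrho^{-k}$ and $\|\nabla^k\beta\|\le CC_2L_F\varrho^{2-k}$ for $k=1,2,3$. On the support of $\phi$,

$$|h(U^\top x)|\le C\varrho\sup_{\|\xi\|\le6\varrho}\|\nabla h(\xi)\|,\qquad\sup_{\|\xi\|\le6\varrho}\|\nabla h(\xi)\|\le\|\nabla h(0)\|+6\varrho\|\nabla^2h\|_\infty.$$

The product rule gives (b) for large $\varrho$. In differences of convex combinations, $\beta$ cancels.

For (c), first suppose $\|x\|\ge2\varrho$. Then $\|\nabla\beta\|=C_2L_F\varrho$ dominates the other terms, so $\|\nabla\hat F(x)\|\ge\gamma$.

If $\|x\|<2\varrho$, then $\phi=1$ and $\nabla\beta=\omega x$, where $\omega\ge0$ vanishes for $\|x\|\le\varrho$. Choose $C_0\ge0$ with $\langle\nabla F(\xi),\xi\rangle\ge-C_0$ for all $\xi$, and put $g=U\nabla F(U^\top x)$. Then

$$\|g+\omega x\|^2\ge\|g\|^2-2\omega C_0+\omega^2\varrho^2\ge\|g\|^2-C_0^2/\varrho^2.$$

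Theorem 4.8 and the smoothness of $F$ now give (c). ∎

## Appendix D: Proofs of the Lower Bounds

### D.1 Preliminary

Our instances have finitely many samples per client. Treat each client–sample pair as a component, and condition on the participants and the sample draws.

After padding with value-only calls, a federated algorithm is a query scheme. The ancestors of a call are all calls in earlier rounds, together with the same client's earlier calls in the current round. The output is a final value-only call that has all other calls as ancestors. By Corollary 4.9, it suffices to analyze span trajectories.

### D.2 A Chain with One Shared Register

The variables are $w\in\mathbb R^J$ and $y$. The space of $y$ is the orthogonal sum of lines through unit vectors $v_1,\dots,v_J$ and finite-dimensional spaces $E_0,\dots,E_J$. Put

$$q(y)=\sqrt{1+\|y\|^2},\qquad\rho(y)=y/q(y),\qquad c_j=\langle v_j,\rho(y)\rangle.$$

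With $w_0=1$, define the selectors

$$\omega_j(w)=\chi(4w_{j-1}-2)\,\chi\Big(1-\sum_{k\ge j}\chi(4w_k-1)\Big).$$

The function $\omega_j$ and its derivatives vanish unless $w_{j-1}>1/2$ and $w_k<1/2$ for all $k\ge j$. These regions are disjoint for different $j$.

The first two derivatives of $\omega_j$ are bounded by an absolute constant. Indeed, the inner sum has a bounded diagonal Hessian. Where that sum is at most $1$, its gradient is bounded because $\chi'^2\le2\|\chi''\|_\infty\chi$.

Let $\kappa_0=1/(400\|\chi'\|_\infty)$, and define

$$G(w,y)=\sum_j\psi(w_j)+q(y)-1-\sum_j\omega_j(w)\big[c_j+\kappa_0\chi(100c_j-1)\tanh w_j\big].$$

By disjointness, the last sum and its first two derivatives are bounded by an absolute constant $K_0-1$. We take $\psi\in C^\infty$ with $\psi(0)=0$, $-K_0\le\psi'\le0$, and

$$\psi'=-K_0\ \text{ on }(-\infty,-1]\cup[\tfrac14,\tfrac34],\qquad\psi'=0\ \text{ on }[-\tfrac18,\tfrac18]\cup[1,\infty).$$

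**Lemma D.1.** We have $G(0)=0$, $\inf G\ge-CJ$ and $\|\nabla^2G\|_\infty\le C$. The quantity $\langle\nabla G(\xi),\xi\rangle$ is bounded below. If $w_J=0$, then $\|\nabla G\|\ge c$.

*Proof.* The first three claims follow from the construction. For the fourth, $\partial_k\omega_j$ vanishes unless $w_k\in[\frac14,\frac34]$. The terms $w\psi'(w)$ and $\langle\nabla q,y\rangle$ are bounded below, while $w\tanh'w$ and $\langle\nabla c_j,y\rangle$ are bounded.

Now let $w_J=0$. If some $w_k$ lies in $(-\infty,-1]\cup[\frac14,\frac34]$, then $\partial_{w_k}G\le-1$.

Otherwise, let $j-1$ be the last index with $w_{j-1}>3/4$. Then $j\le J$ and $w_j\in(-1,\frac14)$. Locally, $\omega_j=1$ and all other selectors vanish. If $c_j\ge1/50$, then $\partial_{w_j}G\le-0.4\kappa_0$.

If $c_j<1/50$, write $\nabla_yG=\rho(y)-\mu\nabla c_j$ with $\mu\in[\frac34,\frac54]$. There are two cases.

- If $\|y\|\le1/4$, then $\langle v_j,\nabla c_j\rangle\ge q^{-3}\ge0.9$. So $\langle v_j,\nabla_yG\rangle\le-0.4$.
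- If $\|y\|>1/4$, the radial derivative is $\|\rho\|-\mu c_j/(\|y\|q^2)\ge0.24-0.1$. ∎

The components are

$$f_a(w,y)=G(w,y)+\sum_j\omega_j(w)\langle u_{a,j},\rho(y)\rangle+\langle n_a,y\rangle,\tag{10}$$

where $u_{a,j}\in E_j$ and $n_a\in E_0$ have overall mean zero. With $r_a=\max_j\|u_{a,j}\|$, disjointness gives

$$\|\nabla(f_a-G)\|_\infty\le Cr_a+\|n_a\|,\qquad\|\nabla^2(f_a-G)\|_\infty\le Cr_a.\tag{11}$$

Divide $J\tau$ rounds into $J$ consecutive windows of $\tau$ rounds. For a call $p$, write $\alpha_{p,j}\in[0,1]$ for the value of $\omega_j/q$ at $\xi_p$.

**Lemma D.2.** Suppose the following holds for every $j$ and every call $t$ in window $j$. If $\alpha_{p,j}=0$ for all calls $p$ in earlier windows, then there is $z\in E_j\oplus E_0$ with $\|z\|\le1/100$ and

$$\alpha_{p,j}\big(\langle z,u_{a_p,j}\rangle-1\big)+\langle z,n_{a_p}\rangle=0\quad\text{for all gradient calls }p\in\mathrm{An}(t).\tag{12}$$

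Then the output of the span trajectory has $w_J=0$.

*Proof.* We show by induction over the calls that all points and gradients in window $j$ have zero $w_k$-coordinates for $k\ge j$.

The point $\xi_t$ has this property because its ancestors' gradients do. In earlier windows $w_{j-1}=0$, so $\alpha_{p,j}=0$ there and $z$ exists.

The $y$-gradient at an ancestor $p$ is a multiple of that ancestor's own point $y_p$, plus the vector

$$\gamma_p=\alpha_{p,j}(u_{a_p,j}-v_j)+n_{a_p}+\big(\text{a vector in the span of }v_k,E_k\text{ for }1\le k<j\big).$$

The gate of stage $j$ contributes nothing to it, because $\tanh w_j=0$. By transitivity of ancestry, $y_t$ lies in the span of these $\gamma_p$.

By (12), $v_j+z$ is orthogonal to each $\gamma_p$. Hence $c_j=-\langle z,\rho(y_t)\rangle\le1/100$ at $\xi_t$, and

$$\partial_{w_j}f_{a_t}(\xi_t)=-\kappa_0\omega_j\chi(100c_j-1)=0.$$

The derivatives in $w_k$ for $k>j$ vanish because $w_{k-1}=w_k=0$. This completes the induction. ∎

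### D.3 Proof of Theorem 4.5

**Scaling.** Replace each component by $\ell\lambda^2f_a(\cdot/\lambda)$, where $\ell\lambda=C\sqrt\epsilon$. Choose the constant so that every gradient lower bound used here becomes at least $4\sqrt\epsilon$.

Hessians scale by $\ell$, and gradients scale by $C\sqrt\epsilon$. The gap of the chain is at most $\Delta/2$ for $J=\lfloor c\ell\Delta/\epsilon\rfloor$. Put $\nu=c\sigma/\sqrt\epsilon$.

For each instance below, apply Corollary 4.9 with $\gamma=4\sqrt\epsilon$ and small $\kappa$. By part (b) and (11), sufficiently small constants $c$ make the resulting instance satisfy Assumptions 4.1–4.3, sample by sample.

In each case we show that, with probability at least $1/2$ over the participants and draws, every span trajectory ends at a large gradient. Averaging then gives a fixed admissible instance on which the algorithm fails with probability greater than $1/4$. If $\sigma=0$, Instances I and IV are not needed.

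**Instance I: anchors and miners.** Let $r=\nu\sqrt{s/b}\le\nu$ and $\ell=c\min\{L,L_\sigma/r\}$. A sample consists of a uniform label $\zeta\in[n]$ and a uniform sign $\pm$. With orthonormal vectors $e_{\zeta,j}\in E_j$, put

$$u_{a,j}=\pm re_{\zeta,j},\qquad n_a=\pm\nu e_{\zeta,0}.$$

For large $n$, all drawn labels are distinct with probability at least $0.99$. Take

$$z=\sum_{\text{miner samples }a}\frac{u_{a,j}}{r^2}+\sum_{\text{anchor calls }p}\frac{\alpha_{p,j}\,n_{a_p}}{\nu^2},$$

where both sums range over the ancestral gradient calls in window $j$, and each miner sample is counted once. Condition (12) holds in each case:

- A miner sample in this window has $\langle z,u_{a,j}\rangle=1$ and $\langle z,n_a\rangle=0$, however often it is queried.
- An anchor sample in this window is queried once. So $\langle z,u_{a_p,j}\rangle=0$ and $\langle z,n_{a_p}\rangle=\alpha_{p,j}$.
- A sample from an earlier window has $\alpha_{p,j}=0$ and $\langle z,n_{a_p}\rangle=0$.

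Also $\|z\|^2\le2A\tau b/\nu^2$. Lemma D.2 applies with $\tau=\lfloor c\sigma^2/(Ab\epsilon)\rfloor$, so

$$T^*\ge\Big\lfloor\frac{c\Delta}\epsilon\min\Big\{L,\frac{L_\sigma\sqrt{b\epsilon}}{\sigma\sqrt s}\Big\}\Big\rfloor\Big\lfloor\frac{c\sigma^2}{Ab\epsilon}\Big\rfloor.\tag{13}$$

**Instance II: partial participation.** Each client has one component. Let $r=100\sqrt M$, $\ell=cL/\sqrt M$, $n_i=0$, and

$$u_{i,j}=r\Big(e_{i,j}-\frac1M\sum_ke_{k,j}\Big).$$

For a proper subset $\mathcal S\subset[M]$, the vector

$$z=\frac1r\Big(\sum_{i\in\mathcal S}e_{i,j}-\frac{|\mathcal S|}{M-|\mathcal S|}\sum_{i\notin\mathcal S}e_{i,j}\Big)\tag{14}$$

satisfies $\langle z,u_{i,j}\rangle=1$ for $i\in\mathcal S$, and $\|z\|^2=M|\mathcal S|/(r^2(M-|\mathcal S|))$.

A window of $\lfloor M/(2A)\rfloor$ rounds involves at most $M/2$ clients, so $\|z\|\le1/100$. Hence

$$T^*\ge\Big\lfloor\frac{cL\Delta}{\sqrt M\epsilon}\Big\rfloor\Big\lfloor\frac M{2A}\Big\rfloor.\tag{15}$$

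**Instance III: communication.** Again each client has one component. Since $M\ge2$, there are numbers $r_i$ with $\sum_ir_i=0$ and $100\le|r_i|\le200$. For unit vectors $e_j\in E_j$, set $u_{i,j}=r_ie_j$. Take $n_i=0$, $\ell=cL$ and $\tau=1$.

Within a round, the ancestors of a call by client $i$ all belong to client $i$. So $z=e_j/r_i$ satisfies (12), and $T^*\ge cL\Delta/\epsilon$.

**Instances IV and V: start-up.** For a unit vector $v$, use

$$f_a(y)=\tfrac12\|y\|^2-\langle v-n_a,y\rangle,$$

with $\ell=cL$ and mean-zero vectors $n_a\perp v$. The mean function satisfies the hypotheses of Corollary 4.9. Its scaled gap is at most $\Delta/2$, because $\epsilon\le cL\Delta$.

The output of a span trajectory lies in the span of the vectors $v-n_a$ of the components whose gradients were queried. Suppose $z\perp v$ has $\|z\|\le1$ and $\langle z,n_a\rangle=1$ for all those components. Then $\langle v+z,y\rangle=0$, so $\|\nabla F(y)\|=\|y-v\|\ge1/\sqrt2$.

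- For Instance IV, take $n_a=\pm\nu e_\zeta$, with labels as in Instance I. At most $2AbT$ samples are drawn in $T$ rounds. The vector $z=\sum_an_a/\nu^2$, summed over those samples, works if $2AbT\le\nu^2$. Hence $T^*\ge c\sigma^2/(Ab\epsilon)$.
- For Instance V, give client $i$ the single component with $n_i=M(e_i-\frac1M\sum_ke_k)$. If any client has not appeared, (14) with $r=M$ supplies $z$. Hence $T^*\ge H$.

**Combination.** For $x,y\ge0$, we have $xy\le4\lfloor x\rfloor\lfloor y\rfloor+x+y$. Each individual factor in (13) and (15) is at most a constant times $L\Delta/\epsilon$, $\sigma^2/(Ab\epsilon)$ or $H$. Instances III–V bound these three quantities by $CT^*$.

The floors can therefore be removed at the cost of a constant. Every term of $\mathcal T$ is then at most $CT^*$. ∎

### D.4 Proof of Corollary 4.7

Instance I uses neither $M\ge2$ nor $b\ge2$. For $s=0$ it has $r=0$ and $\ell=cL$. Both factors in (13) are at least one under the stated condition on $\epsilon$, which gives the bound.

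An exact value of $\hat F$ can be simulated by value-only calls to all components. These calls add nothing to the span, so the same proof applies. ∎
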